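# A One-Third Law for Serial Correlation in Gaussian Functional Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of functional mixed effects models (FMEM) developed by Zhu, Chen, Luo, Yuan and Wang (2019) assumes that visit-specific deviations are independent, and its rates are root-$n$ or slower. We determine the limit of accuracy in the extension suggested there, in which the deviations have a separable covariance with a scalar serial correlation parameter $\theta$. We assume jointly Gaussian processes, a bounded number of visits, and a smooth and identifiable correlation model. The spatial covariance is unknown and nonsingular on the grid. Let $N\asymp n$ be the residual degrees of freedom. Without measurement error, a grid of $M$ locations is asymptotically worth $N\{1-(1-r)^3\}/3$ independent scalar responses in the minimax sense, where $r=\min(M/N,1)$. Thus $\theta$ is estimable at rate $n$ on a dense grid, and no grid is worth more than about $N/3$ responses. Restricted maximum likelihood has the information of at most about $N/4$. The lower bound also holds with measurement error, and we attain it under an explicit signal-to-noise condition. We also give an exact test of serial independence that is asymptotically maximin in the absence of measurement error.

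*Key words and phrases:* Functional response; invariance; minimax lower bound; mixed effects; separable covariance; serial correlation.

## 1. Introduction

Longitudinal imaging studies record one curve at each of a few visits of $n$ subjects, on a common grid of $M$ locations. The FMEM of Zhu et al. (2019) splits each curve into fixed effects, subject-level random effects, a smooth visit-specific deviation and measurement error. All of their theorems require the deviations at different visits to be independent. Their Remark 2 suggests relaxing this through a parametric correlation $\rho(t,t';\theta)$. They report that doing so is costly and does little for the fixed effects, and they give no theory for it.

The extension raises three questions: (i) how accurately $\theta$ can be estimated when the spatial covariance is unknown, (ii) whether the accuracy keeps improving as the grid is refined, and (iii) how small a departure from serial independence can be detected. Two simple arguments point in opposite directions. With a known nonsingular spatial covariance and no measurement error, whitening turns the locations into independent replicates, so the information grows without bound in $M$. With an unknown spatial covariance, the profiled restricted likelihood is constant in $\theta$ when $M$ equals the residual degrees of freedom $N$.

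Earlier work on functional data has mostly had other targets. Optimal rates for the spatial covariance and its eigenvalues are at best root-$n$ (Berger and Holzmann, 2024; Holzmann and Wilk, 2026). Correlation between curves is a working model in Loewinger et al. (2025) and a nuisance in Belhakem (2026). The closest results concern matrix normal data. Franks et al. (2026) bound the error of the maximum likelihood estimator of one Kronecker factor. Their bound improves with the dimension of the other factor, provided that the sample is large enough relative to that dimension. Hoff (2016) showed that there are no nontrivial fully invariant tests of row correlation when there are too many columns. Invariance under triangular matrices goes back to James and Stein (1961), and Gerard and Hoff (2015) used it for minimax estimation of an entire separable covariance. To our knowledge, neither a limit on the information about one factor as the other grows, nor the exact constant, has been obtained.

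We answer the three questions for Gaussian FMEMs with a regular scalar correlation model and a spatial covariance that is nonsingular on the grid. A finite-sample lower bound shows that the worst-case information about $\theta$ never exceeds that of $N/3$ independent scalar responses. Without measurement error, a marginal likelihood estimator attains the bound asymptotically for every relation between $M$ and $n$. With measurement error, a modified estimator attains it under a signal-to-noise condition. We also show that the rate $n$ cannot be beaten when the spatial eigenvalues are known and decay polynomially, and that Gaussianity cannot simply be dropped. Proofs are in the Appendix.

## 2. FMEM with Serial Correlation

### 2.1 Model Setup

Subject $i$ is seen at times $t_{i1},\ldots,t_{iT_i}$. At distinct locations $s_1,\ldots,s_M\in[0,1]$ we observe

$$y_{ij}(s)=x_{ij}^T\beta(s)+z_{ij}^Tb_i(s)+e_{ij,G}(s)+e_{ij,L}(s).\tag{2.1}$$

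The random effects $b_i$ have covariance function $\Sigma_b$. The measurement errors $e_{ij,L}(s_m)$ are independent with variance $\sigma^2\ge0$, and

$$\operatorname{cov}\{e_{ij,G}(s),e_{ij',G}(s')\}=\rho(t_{ij},t_{ij'};\theta)\,\Sigma_{e,G}(s,s').\tag{2.2}$$

The parameter $\theta$ lies in a compact interval $\Theta$, and $\eta=(\beta,\Sigma_b,\Sigma_{e,G})$ is an unknown nuisance. We condition on the covariates, the visit times and the grid, so fixed and random designs are treated alike.

Stack the data in a matrix $\mathbf y$ with $\sum_iT_i$ rows and $M$ columns. Let $X$ be the fixed-effect design matrix and $Z$ the block diagonal random-effect design matrix. Let $R(\theta)$ be block diagonal with blocks $R_i(\theta)=\{\rho(t_{ij},t_{ij'};\theta)\}_{j,j'}$. Let the $N$ columns of $L$ be an orthonormal basis of the orthogonal complement of the columns of $[X,Z]$. Put

$$V_\theta=L^TR(\theta)L,\qquad \Sigma_M=\{\Sigma_{e,G}(s_m,s_{m'})\}_{m,m'},\qquad d_*=\min(M,N).$$

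We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For an $N\times N$ matrix $H$, let $H^\circ=H-N^{-1}\operatorname{tr}(H)I$.

### 2.2 Estimation Procedure

The procedure has three steps. The last is needed only when $\sigma>0$.

**Step (I): Remove the fixed and random effects.** Choose $d\le d_*$ and a nonrandom $M\times d$ matrix $F$ with orthonormal columns, such as the first $d$ discrete cosine vectors. Set $Y=L^T\mathbf yF$. This $N\times d$ matrix has mean zero and covariance $V_\theta\otimes\Gamma+\sigma^2I$, where $\Gamma=F^T\Sigma_MF$ and the first factor refers to rows.

**Step (II): Maximize a marginal likelihood.** Let $Y_k$ consist of the first $k$ columns of $Y$, and define

$$\ell(u;Y)=-\frac d2\log\det V_u-\frac12\sum_{k=1}^dc_k\log\det(Y_k^TV_u^{-1}Y_k),\tag{2.3}$$

where $c_1=\cdots=c_{d-1}=2$ and $c_d=N-d+1$. Let $\hat\theta=\hat\theta(Y)$ be the smallest maximizer over $\Theta$.

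When $\sigma=0$, (2.3) is, up to a constant, the log-likelihood of the Gram–Schmidt frame of $Y$. The different choice $c_1=\cdots=c_{d-1}=0$ and $c_d=N$ gives the restricted log-likelihood with $\Gamma$ profiled out. We denote its maximizer, the REML estimator, by $\hat\theta^R$.

**Step (III): Correct for measurement error.** We add artificial noise so that the total noise has the same serial correlation as the signal. Let $K$ be a constant with $R(u)\succeq K^{-1}I$ on $\Theta$, and let $\hat\sigma$ estimate $\sigma$. Draw one independent standard Gaussian matrix $G$ of size $(\sum_iT_i)\times d$. From any $u_0\in\Theta$, iterate

$$u_{k+1}=\hat\theta\big(Y+\hat\sigma L^T\{2KR(u_k)-I\}^{1/2}G\big).\tag{2.4}$$

Let $\check\theta$ be the result after $\lceil2\log_2n\rceil$ iterations.

### 2.3 Computational Complexity

The matrix $Y^TV_u^{-1}Y$ contains the generalized residual sums of squares and products from regressing $\mathbf yF$ on $[X,Z]$. With bounded numbers of visits and covariates, the block structure lets us form it in $O(nd^2)$ operations. One Cholesky factorization then gives all the determinants involving $Y$ in (2.3). An evaluation of (2.3) therefore costs the same as one of the restricted likelihood. Neither $\Sigma_b$ nor $\Sigma_{e,G}$ has to be estimated.

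## 3. Theoretical Results

Let $A_\theta=V_\theta^{-1/2}\dot V_\theta V_\theta^{-1/2}$, where the dot denotes the derivative in $\theta$. The information about $\theta$ in the residuals of one noiseless scalar response of unknown variance is $J(\theta)=\|A_\theta^\circ\|_F^2/2$. Define

$$m_{N,d}=\frac{d\{N(N-d)+(d^2-1)/3\}}{(N-1)(N+2)},\qquad I_d(\theta)=m_{N,d}J(\theta).\tag{3.1}$$

We read $m_{N,d}$ as an equivalent number of independent scalar responses. It satisfies $d/4\le m_{N,d}\le d$ and

$$m_{N,d}=\frac N3\Big\{1-\Big(1-\frac dN\Big)^3\Big\}\{1+O(N^{-1})\},\qquad m_{N,N}=\frac{N(N+1)}{3(N+2)}.$$

### 3.1 Assumptions

(C.1) The processes $b_i$, the vector processes $(e_{i1,G},\ldots,e_{iT_i,G})$ and the measurement errors are centered, Gaussian and mutually independent. The matrix $\Sigma_M$ is positive definite.

(C.2) $\max_iT_i\le K$ and $N\ge n/K$.

(C.3) $R(\theta)\succeq K^{-1}I$ on $\Theta$, and $R$ has three continuous derivatives, each of operator norm at most $K$.

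(C.4) $\inf_{a\in\mathbb R}\|V_u-aV_\theta\|_F^2\ge K^{-1}n(u-\theta)^2$ for all $u,\theta\in\Theta$.

Throughout, $\Theta_0$ is a nondegenerate compact interval in the interior of $\Theta$, and $n$ is sufficiently large. The quantities $M$, $d$ and $\eta$ may depend on $n$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$, $\Theta$ and $\Theta_0$.

**Remark 1:** Assumption (C.4) says that a change in $\theta$ is not confounded with the random effects or with a change of scale. Consider a random intercept, a bounded number $p_x$ of fixed effects, and $\rho=\exp(-\theta|t-t'|)$ with $\Theta\subset(0,\infty)$. Suppose that visit times are bounded and uniformly separated within subjects, and that a positive fraction of subjects have at least three visits. Then $N\asymp n$, and (C.3) holds by compactness.

To check (C.4), take three visits $t_1<t_2<t_3$. Two within-subject differences have variance ratio $\{1-e^{-\theta(t_3-t_1)}\}/\{1-e^{-\theta(t_2-t_1)}\}$, whose derivative is bounded away from zero. Each such subject therefore contributes at least $c(u-\theta)^2$, for every $a$, before the fixed effects are removed. The minimizing $a$ is $1+O(|u-\theta|)$, so removing the fixed effects subtracts at most $2p_x\|R(u)-aR(\theta)\|^2=O\{(u-\theta)^2\}$. The same argument covers $\rho=\theta^{|t-t'|}$ at consecutive integer times, with $\Theta\subset(-1,1)$.

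### 3.2 Asymptotics of Estimation Procedure

The first theorem describes Step (II).

**Theorem 1.** *Assume (C.1)–(C.4), $\sigma=0$ and $1\le d\le d_*$.*

*(i) The distribution of $\hat\theta$ does not depend on $\eta$ or $F$.*

*(ii) Uniformly in $\theta\in\Theta_0$,*

$$I_d(\theta)^{1/2}(\hat\theta-\theta)\Rightarrow N(0,1),\qquad I_d(\theta)E(\hat\theta-\theta)^2=1+O\{(nd)^{-1/2}\}.$$

*(iii) If $\limsup d/N<1$, then (i) and (ii) hold for $\hat\theta^R$ with $m_{N,d}$ replaced by*

$$m^R_{N,d}=\frac{Nd(N-d)}{(N-1)(N+2)}.$$

Since $J(\theta)\asymp n$, the error of $\hat\theta$ is of order $(nd)^{-1/2}$. This is $n^{-1}$ when $d\asymp n$, however quickly the spatial eigenvalues decay. For REML the best choice is $d\sim N/2$, which gives $m^R_{N,d}\sim N/4$. On a grid with $M\ge N$, its asymptotic variance is thus at least $4/3$ times that of $\hat\theta$ with $d=N$.

Step (I) keeps at most $N$ linear combinations of the locations. The second theorem shows that nothing is lost by this in the worst case.

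**Theorem 2.** *Assume (C.1)–(C.4). Let $\sigma\ge0$ be known, and let $\tilde\theta$ be any estimator based on $\mathbf y$.*

*(i) For every $M$, every $a\ge0$ and every interval $\mathcal I\subset\Theta$ of length $2\delta$,*

$$\sup_{\theta\in\mathcal I}\ \sup_{\eta:\,\Sigma_M\succeq aI}E(\tilde\theta-\theta)^2\ \ge\ \Big\{\sup_{\theta\in\mathcal I}I_{d_*}(\theta)+\frac{\pi^2}{\delta^2}\Big\}^{-1}.\tag{3.2}$$

*(ii) Let $M\ge2N$, and let $\mu_1\ge\cdots\ge\mu_M>0$ satisfy $\sum_{k>2N}\mu_k\le KN\mu_{2N}$. The supremum of $E(\tilde\theta-\theta)^2$ over $\theta\in\Theta_0$ and over those $\eta$ for which $\Sigma_M$ has exactly these eigenvalues is at least $cn^{-2}$.*

**Corollary 1 (one-third law).** *Under (C.1)–(C.4) with $\sigma=0$, for any sequence $M=M_n$,*

$$\inf_{\tilde\theta}\ \sup_{\theta\in\Theta_0}\ \sup_\eta\ I_{d_*}(\theta)\,E(\tilde\theta-\theta)^2\longrightarrow1.$$

*In particular, when $M\ge N$ the asymptotic minimax variance is $3/\{NJ(\theta)\}$.*

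The least favorable models in part (i) can be taken to have polynomial sample paths, and their spatial eigenvalues decay extremely fast. Part (ii) shows that such decay is not needed for the rate. Its condition holds, for a suitable $K$, when $\mu_k\propto k^{-\gamma}$ with $\gamma>1$ and when the decay is geometric. Both parts rely on the eigenfunctions being unknown. They do not exclude faster rates over classes that restrict the eigenfunctions.

We next allow measurement error. Put

$$\epsilon=1-\frac dN,\qquad \varrho=\frac{\sigma}{\epsilon\,\lambda_{\min}(\Gamma)^{1/2}},\qquad\zeta=\Big|\frac{\hat\sigma}{\sigma}-1\Big|.$$

**Theorem 3.** *Assume (C.1)–(C.4), $\sigma>0$ and $\epsilon\ge N^{-1/3}$. There is a constant $c_0>0$ with the following property. If $\varrho\le c_0$, then there is a random variable $\hat\theta^*$, with exactly the distribution of the noiseless estimator in Theorem 1, such that*

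$$E(\check\theta-\hat\theta^*)^2\le C\varrho^2\{(nd)^{-1}+E\zeta^2\}+Cn^{-4}.\tag{3.3}$$

If $E\zeta^2=O\{(nd)^{-1}\}$, Step (III) therefore preserves the rate. It also preserves the normal limit and the constant whenever $\varrho\to0$, however slowly. Suppose in addition that $\sigma$ is known and $d/d_*\to1$. Then Theorem 2(i), with $a$ large, shows that $\check\theta$ is asymptotically minimax over $\{\eta:\varrho\le\varrho_n\}$ for any positive $\varrho_n\to0$.

To express this in terms of the grid, take $s_m=(m-1/2)/M$. Let $\phi_0=1$ and $\phi_k(s)=\sqrt2\cos(\pi ks)$, and set $F_{mk}=M^{-1/2}\phi_{k-1}(s_m)$. Writing $\mathbf y(s_m)$ for the $m$th column of $\mathbf y$, use

$$\hat\sigma^2=\frac1{2N(M-1)}\sum_{m<M}\|L^T\{\mathbf y(s_{m+1})-\mathbf y(s_m)\}\|^2.$$

**Corollary 2.** *Assume (C.1)–(C.4) and the preceding choices. Let $\sigma>0$ and $\Sigma_{e,G}$ be fixed, and allow constants to depend on them.*

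*(i) Suppose that the integral operator of $\Sigma_{e,G}$ is injective and $\operatorname{var}\{e_{ij,G}(s)-e_{ij,G}(s')\}\le C|s-s'|^2$. If $M$ grows fast enough, at a speed depending on $\Sigma_{e,G}$ and $\sigma$, then $d$ can be chosen so that, for $\theta\in\Theta_0$,*

$$\{NJ(\theta)/3\}^{1/2}(\check\theta-\theta)\Rightarrow N(0,1).\tag{3.4}$$

*(ii) Suppose that $\Sigma_{e,G}$ lies, in the positive semidefinite order, between two positive multiples of $\sum_{k\ge0}(1+k)^{-\gamma}\phi_k(s)\phi_k(s')$, where $\gamma>3$. Then $M/n^\gamma\to\infty$ suffices for (3.4). If instead $n^{1/3}\le M\le n^\gamma$, a suitable $d$ gives*

$$\sup_{\theta\in\Theta_0}E(\check\theta-\theta)^2\le Cn^{-1}M^{-1/\gamma}.$$

*No estimator improves this order, even when $\eta$ and $\sigma$ are known.*

**Remark 2:** These rates make the cost of estimating $\theta$ negligible for the spatial covariance. For $\sigma=0$, put $\hat\Sigma_u=N^{-1}\mathbf y^TLV_u^{-1}L^T\mathbf y$. The matrix $N\hat\Sigma_\theta$ is Wishart, exactly as it is without serial correlation. By (C.3),

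$$e^{-C|u-\theta|}\hat\Sigma_\theta\preceq\hat\Sigma_u\preceq e^{C|u-\theta|}\hat\Sigma_\theta.$$

Substituting $\hat\theta$ thus changes all eigenvalues by a relative amount $O_p\{(nd)^{-1/2}\}$. This is $o_p(n^{-1/2})$ as soon as $d\to\infty$.

Zhu et al. (2019) impose moment conditions and do not assume normality. In that generality, the root-$n$ rate cannot be improved for $\theta$.

**Proposition 1.** *Assume (C.1)–(C.3), except that $(e_{i1,G},\ldots,e_{iT_i,G})$ may be a mixture of two centered Gaussian laws, subject to (2.2). For any $\eta$, $\sigma$ and $M$, every estimator of $\theta$ has worst-case mean squared error at least $c/n$. This remains true if each single curve $e_{ij,G}$ is required to be Gaussian.*

### 3.3 Asymptotics of Inference Procedure

Suppose that $R(\theta_0)=I$ for some $\theta_0\in\Theta_0$, as for $\rho=\theta^{|t-t'|}$ with $\theta_0=0$. The independence assumption of Zhu et al. (2019) is then $H_0:\theta=\theta_0$. We reject for large values of

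$$S_n=I_d(\theta_0)^{-1/2}\ell'(\theta_0;Y).$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. For fixed $h>0$, put $\theta_n=\theta_0+hI_d(\theta_0)^{-1/2}$.

**Theorem 4.** *Assume (C.1)–(C.4) and $R(\theta_0)=I$.*

*(i) Under $H_0$, the distribution of $S_n$ does not depend on $\eta$ or on $\sigma\ge0$. Its total variation distance from $N(0,1)$ is at most $C(nd)^{-1/2}$.*

*(ii) If $\sigma=0$, the power of the level $\alpha$ test at $\theta_n$ does not depend on $\eta$ and tends to $\Phi(h-z_\alpha)$.*

*(iii) Let $d=d_*$ and $\sigma\ge0$. Any tests $\varphi_n$ that have level $\alpha$ for all $\eta$ satisfy $\limsup_n\inf_\eta E_{\theta_n,\eta}\varphi_n\le\Phi(h-z_\alpha)$.*

By part (i), exact critical values can be simulated by taking $Y$ standard Gaussian. On a noiseless grid with $M\ge N$, the smallest uniformly detectable serial correlation is of order $n^{-1}$.

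## 4. An Example

Consider three equally spaced visits, a random intercept, time-independent covariates, $\rho=\theta^{|j-j'|}$ and $\sigma=0$. Then $N=2n$. The contrasts $(1,0,-1)/\sqrt2$ and $(1,-2,1)/\sqrt6$ are uncorrelated, with variances $1-\theta^2$ and $(1-\theta)(3-\theta)/3$. Hence $J(\theta)=4n(1+\theta)^{-2}(3-\theta)^{-2}$. For $M\ge2n$ and $d=2n$,

$$n(\hat\theta-\theta)\Rightarrow N\Big(0,\ \tfrac38(1+\theta)^2(3-\theta)^2\Big),$$

and this variance is asymptotically minimax. Table 1 evaluates the exact information formulas at $n=100$. No simulation is involved.

Table 1: Equivalent numbers of independent scalar responses for $N=200$.

| $d$ | 1 | 40 | 100 | 150 | 200 |
|---|---|---|---|---|---|
| $m_{N,d}$ | 0.99 | 32.4 | 58.0 | 65.3 | 66.3 |
| $m^R_{N,d}$ | 0.99 | 31.8 | 49.8 | 37.3 | 0 |

## Appendix

### A.1 Standard Tools

Give $SO(N)$ its Haar probability measure and the metric induced by the Frobenius norm. Write $\Delta$ for its Laplacian, TV for total variation distance, and $[H,B]=HB-BH$.

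**(F1)** If $g$ is smooth on $SO(N)$ and $\|\nabla g\|\le b$, then $(E|g-Eg|^p)^{1/p}\le C_pbN^{-1/2}$ for every $p\ge1$ (Meckes, 2019, Chapter 5).

**(F2)** If $\Delta g=-\lambda g$ with $\lambda>0$ and $Eg^2=1$, then $\mathrm{TV}\{g,N(0,1)\}\le2E\big|1-\|\nabla g\|^2/\lambda\big|$ (Meckes, 2009).

**(F3)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\min}<\sqrt a-\sqrt b-t$ and $s_{\max}>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$. Here $s_{\min}$ and $s_{\max}$ are the extreme singular values (Davidson and Szarek, 2001).

**(F4)** For an $N\times2N$ standard Gaussian matrix with $N\ge5$, $Es_{\min}^{-4}\le CN^{-2}$. If $\Xi$ is standard Gaussian with $N$ rows and $D\succeq0$, then $E\|\Xi D\Xi^T\|^2\le C(N\|D\|+\operatorname{tr}D)^2$. Both follow from Halko et al. (2011, Propositions 10.1, 10.3 and 10.4).

**(F5)** Let $\xi$ be a standard Gaussian vector, and let $v$ be a weakly differentiable vector field with Jacobian $Dv$. For smooth $\psi$ with $|\psi|\le1$ and square integrable gradient,
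$$|E\langle\nabla\psi(\xi),v(\xi)\rangle|^2\le E\|v(\xi)\|^2+E\|Dv(\xi)\|_F^2$$
(Nualart, 2006, Proposition 1.3.1).

### A.2 The Marginal Likelihood

A full-rank $N\times d$ matrix factors uniquely as $QT$, where $Q^TQ=I$ and $T$ is upper triangular with positive diagonal. We call $Q$ its frame. The frame is unchanged by right multiplication by an upper triangular matrix with positive diagonal. Such a multiplication changes (2.3) only by a constant.

In Sections A.2 and A.3 we take $\sigma=0$. Then $Y=V_\theta^{1/2}\Xi U$, where $\Xi$ is standard Gaussian and $U^TU=\Gamma$ is the Cholesky factorization.

**Lemma 1.** *The frame $Q$ of $Y$ has density $\exp\ell(\theta;Q)$ with respect to the uniform distribution on frames.*

*Proof.* We may take $U=I$. In the coordinates $Y=QT$, Lebesgue measure is proportional to $\prod_kt_{kk}^{N-k}\,dT\,dQ$ (Muirhead, 1982, Theorem 2.1.13). Write $Q^TV_\theta^{-1}Q=D^TD$, with $D$ upper triangular and of positive diagonal. The density of $Q$ is proportional to

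$$(\det V_\theta)^{-d/2}\int e^{-\|DT\|_F^2/2}\prod_kt_{kk}^{N-k}\,dT.$$

The map $T\mapsto DT$ has Jacobian $\prod_kD_{kk}^{d-k+1}$. The density is therefore

$$(\det V_\theta)^{-d/2}\prod_kD_{kk}^{-(N+d+1-2k)},$$

where the case $V_\theta=I$ fixes the constant. Since $\prod_{l\le k}D_{ll}^2=\det(Q_k^TV_\theta^{-1}Q_k)$, summation by parts gives (2.3). ∎

The exponents $N+d+1-2k$ are the weights that appear in the covariance estimator of James and Stein (1961).

Put $B_u=V_\theta^{1/2}V_u^{-1}V_\theta^{1/2}$. For any full-rank $\Xi$ with frame $O$, and with $O_k$ denoting the first $k$ columns of $O$,

$$\ell(u;V_\theta^{1/2}\Xi U)-\ell(\theta;V_\theta^{1/2}\Xi U)=\frac d2\log\det B_u-\frac12\sum_kc_k\log\det(O_k^TB_uO_k).\tag{A.1}$$

The right side is unaffected by the signs of the columns of $O$. For Gaussian $\Xi$ we may therefore regard $O$ as Haar distributed on $SO(N)$.

Let $\Pi_k$ project onto the first $k$ coordinates, and let $W=\sum_kc_k\Pi_k$. Its diagonal entries are $N+d+1-2k$ for $k\le d$, followed by zeros. Direct summation gives, with $m=m_{N,d}$,

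$$\operatorname{tr}W=\sum_kkc_k=Nd,\qquad\|W\|=\sum_kc_k\le2N,$$

$$\|W^\circ\|_F^2=\sum_kc_kk(N-k)=(N-1)(N+2)m.\tag{A.2}$$

For the REML weights, $W=N\Pi_d$, and the same identities hold with $m=m^R_{N,d}$.

**Lemma 2.** *Let $\ell(u)=\ell(u;Y)$ and $I_d=I_d(\theta)$. Then $I_d\asymp Nd$, and:*

*(a) $E\ell'(\theta)=0$ and $E\ell'(\theta)^2=-E\ell''(\theta)=I_d$;*

*(b) $E\{\ell(\theta)-\ell(u)\}\ge cNd(u-\theta)^2$ for all $u\in\Theta$;*

*(c) $\mathrm{TV}\{I_d^{-1/2}\ell'(\theta),N(0,1)\}\le C(Nd)^{-1/2}$.*

*Proof.* For symmetric $H$ and $D$, let $g(O)=\operatorname{tr}(H^\circ ODO^T)$. Conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $(N-1)(N+2)/2$. Schur's lemma gives

$$Eg=0,\qquad Eg^2=\frac{2\|H^\circ\|_F^2\|D^\circ\|_F^2}{(N-1)(N+2)}.\tag{A.3}$$

Let $E_a$ range over the orthonormal basis $(e_ie_j^T-e_je_i^T)/\sqrt2$, $i<j$, of the skew-symmetric matrices. For symmetric $B$,

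$$\sum_aE_a^2=-\tfrac{N-1}2I,\qquad\sum_aE_aBE_a=\tfrac12\{B-\operatorname{tr}(B)I\}.$$

Thus $\sum_a[E_a,[E_a,B]]=-NB^\circ$, and

$$\Delta g=-Ng,\qquad\|\nabla g\|^2=\|[H,ODO^T]\|_F^2,\qquad E\|\nabla g\|^2=NEg^2.\tag{A.4}$$

Let $\bar O_k$ consist of the last $N-k$ columns of $O$. Taking $D=\Pi_k$ in (A.3) and (A.4) gives

$$E\|\bar O_k^THO_k\|_F^2=\frac{k(N-k)\|H^\circ\|_F^2}{(N-1)(N+2)}.\tag{A.5}$$

Differentiating (A.1) gives $\ell'(\theta)=\frac12\operatorname{tr}(A_\theta^\circ OWO^T)$. Its mean and variance follow from (A.2) and (A.3).

Now let $H=\log B_u$, so that $\|H\|\le C$. Put $f_k(t)=\log\det(O_k^Te^{tH}O_k)$, and let $P_t$ project onto the columns of $e^{tH/2}O_k$. The orthogonal complement of these columns is spanned by those of $e^{-tH/2}\bar O_k$. Hence $f_k'(t)=\operatorname{tr}(P_tH)$ and

$$f_k''(t)=\|(I-P_t)HP_t\|_F^2=\big\|(\bar O_k^Te^{-tH}\bar O_k)^{-1/2}\,\bar O_k^THO_k\,(O_k^Te^{tH}O_k)^{-1/2}\big\|_F^2.$$

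For $0\le t\le1$, this is within a factor $e^{\pm2\|H\|}$ of $\|\bar O_k^THO_k\|_F^2$. Also $f_k(0)=0$ and $\sum_kc_kEf_k'(0)=d\operatorname{tr}H$. Taylor's formula, (A.1), (A.2) and (A.5) yield

$$\tfrac14e^{-2\|H\|}m\|H^\circ\|_F^2\le E\{\ell(\theta)-\ell(u)\}\le\tfrac14e^{2\|H\|}m\|H^\circ\|_F^2.\tag{A.6}$$

As $u\to\theta$, we have $H=-(u-\theta)A_\theta+O\{(u-\theta)^2\}$. Thus (A.6) gives $E\ell''(\theta)=-I_d$, which completes (a).

With $a=\exp(-\operatorname{tr}H/N)$,

$$\|V_u-aV_\theta\|_F\le C\|e^{-H}-aI\|_F\le C\|H^\circ\|_F.$$

So (C.4) implies $\|H^\circ\|_F^2\ge cn(u-\theta)^2$, which proves (b). Letting $u\to\theta$ gives $J(\theta)\ge cn$, while (C.3) gives $J(\theta)\le Cn$. Hence $I_d\asymp Nd$.

For (c), let $\Psi(O)=\|[A_\theta,OWO^T]\|_F^2$. Its gradient has norm at most $16\|A_\theta\|^2\|W\|\|W\|_F\le CN^2\sqrt d$. By (A.4), (F2) and (F1), the distance in (c) is at most

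$$\frac{2E|\Psi-E\Psi|}{4NI_d}\le\frac{CN^{3/2}\sqrt d}{N^2d}=C(Nd)^{-1/2}.\qquad∎$$

**Lemma 3.** *For $j=1,2,3$, we have $|\ell^{(j)}(u)|\le CNd$. As a function of the frame $O$ in (A.1), $\ell^{(j)}(u)$ has a gradient of norm at most $CN\sqrt d$. Moreover,*

$$\Omega=\sup_{u\in\Theta}\big\{|\ell'(u)-E\ell'(u)|+|\ell''(u)-E\ell''(u)|\big\}$$

*satisfies $E\Omega^p\le C_p(Nd)^{p/2}$ for every $p\ge1$.*

*Proof.* The matrices $B_u$ and $B_u^{-1}$, and the first three derivatives of $B_u$, have bounded operator norms. The derivatives in $u$ of $\log\det(O_k^TB_uO_k)$ are therefore traces of bounded $k\times k$ matrices. With (A.2), this gives the first bound.

The gradient of the $j$th derivative with respect to $O_k$ is $\partial_u^j\{2B_uO_k(O_k^TB_uO_k)^{-1}\}$. This $N\times k$ matrix has bounded operator norm, and hence Frobenius norm at most $C\sqrt d$. Since $\sum_kc_k\le2N$, the second bound follows.

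By (F1), each $\ell^{(j)}(u)-E\ell^{(j)}(u)$ has $L^p$ norm at most $C_p\sqrt{Nd}$. Now apply $\sup_\Theta|g|\le|g(\theta)|+\int_\Theta|g'|$ and Minkowski's inequality. ∎

### A.3 Proof of Theorem 1

Part (i) follows from (A.1). Lemmas 2 and 3 give, for all $u\in\Theta$,

$$\ell(u)-\ell(\theta)\le-cNd(u-\theta)^2+\Omega|u-\theta|,\qquad|\ell''(u)+I_d|\le\Omega+CNd|u-\theta|.\tag{A.7}$$

The first inequality implies

$$|\hat\theta-\theta|\le C\Omega/(Nd).\tag{A.8}$$

If $\hat\theta$ is interior to $\Theta$, then $\ell'(\hat\theta)=0$. The mean value theorem, (A.7) and (A.8) then give

$$|\hat\theta-\theta-\ell'(\theta)/I_d|\le C\Omega^2/(Nd)^2.\tag{A.9}$$

If $\hat\theta$ is an endpoint and $\theta\in\Theta_0$, then $\Omega\ge cNd$ by (A.8). The left side of (A.9) is bounded, so (A.9) holds in this case too.

Consequently $I_d^{1/2}(\hat\theta-\theta)$ differs from $I_d^{-1/2}\ell'(\theta)$ by $O\{(Nd)^{-1/2}\}$ in $L^2$. Lemma 2(a) and (c) now give (ii).

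Lemmas 2 and 3 and the preceding argument use only that the weights are nonnegative, satisfy the identities for $W$ in (A.2), and have $m\asymp d$. The REML weights have these properties when $\limsup d/N<1$. This proves (iii). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

The next lemma is an explicit form of the Hunt–Stein argument (see Bondar and Milnes, 1981). Here a *randomization* is a Markov kernel that does not depend on $\theta$. Let $\mathbf e$ be the matrix of the values $e_{ij,G}(s_m)$. It suffices to specify $\eta$ on the grid, since Lagrange interpolation then gives polynomial coefficient functions and sample paths.

**Lemma 4.** *Fix $n$, $M$, $\sigma\ge0$ and $a\ge0$.*

*(a) Any prior on $\Sigma_M$ can be extended to a prior on $\eta$ under which the law of $\mathbf y$ is arbitrarily close in total variation, uniformly in $\theta$, to that of a randomization of $L^T\mathbf e$.*

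*(b) Let $Q$ have the density in Lemma 1 with $d=d_*$. There are priors $\pi_j$ on $\{\eta:\Sigma_M\succeq aI\}$ and randomizations $\mathcal K_j$ such that, for every $\theta$, the total variation distance between $\mathbf y$ under $\pi_j$ and $\mathcal K_j(Q)$ tends to zero.*

*Proof.* (a) Let the $\beta(s_m)$ be independent $N(0,\tau^2I)$ under the prior, and set $\Sigma_b(s_m,s_{m'})=\tau^2I\,1(m=m')$. Then

$$\mathbf y=\tau\mathbf g+(I-LL^T)\mathbf e+LL^T\mathbf e+\mathbf e_L,$$

where $\mathbf e_L$ is the measurement error. The matrix $\mathbf g$ is independent of $(\mathbf e,\mathbf e_L)$. It has a fixed nondegenerate Gaussian law on the matrices whose columns lie in the span of $[X,Z]$.

The second term lies in that same space. Deleting it changes the law by at most $E\min(1,C'\|\mathbf e\|_F/\tau)$ in total variation, where $C'$ depends on the design. This tends to zero uniformly in $\theta$ as $\tau\to\infty$. What remains is a randomization of $L^T\mathbf e$.

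(b) Take $\Sigma_M=U^TU$, where $U$ is upper triangular with independent rows

$$U_{k\cdot}=e^{w_k}(0,\ldots,0,1,g_k),\qquad w_k\sim\text{Uniform}[-(2k+1)j,-2kj],\qquad g_k\sim N(0,I_{M-k}).$$

Here the 1 is in position $k$, and $w_k$ is independent of $g_k$. Note that $w_l-w_k\le-j$ whenever $l>k$.

We claim that $\mathrm{TV}(TU,U)\to0$ as $j\to\infty$, for every fixed $M\times M$ upper triangular $T$ with positive diagonal. The $k$th row of $TU$ is

$$e^{w_k+\log t_{kk}}(0,\ldots,0,1,g_k+\delta_k),\qquad\|\delta_k\|\le C_Te^{-j}\sum_{l>k}(1+\|g_l\|),$$

where $\delta_k$ depends only on $w_k$ and the later rows of $U$. The later rows of $U$ and of $TU$ determine each other. Given these rows, the law of the $k$th row of $TU$ is thus within

$$\frac{|\log t_{kk}|}j+C_Te^{-j}\sum_{l>k}(1+\|g_l\|)$$

in total variation of the law of $U_{k\cdot}$. Taking expectations and summing over $k=M,\ldots,1$ proves the claim.

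Now $L^T\mathbf e=V_\theta^{1/2}\Xi U$, with $\Xi$ an $N\times M$ standard Gaussian matrix independent of $U$. Write $V_\theta^{1/2}\Xi=QT$, where $Q$ is the frame of its first $d_*$ columns. The $d_*\times M$ matrix $T$ has positive diagonal and zeros below it. If $M>N$, complete it to a square matrix with rows of the identity.

Apply the claim conditionally on $(Q,T)$ and use dominated convergence. The total variation distance between $L^T\mathbf e$ and $Q\tilde U$ then tends to zero, where $\tilde U$ consists of the first $d_*$ rows of an independent copy of $U$. The matrix $Q\tilde U$ is a randomization of $Q$.

Multiplying $U$ and $\tilde U$ by a common constant does not change this distance. Choose the constant so large that $\Sigma_M\succeq aI$ with probability at least $1-1/j$, and condition the prior on that event. This adds at most $1/j$ to the distance. Finally apply (a) with accuracy $1/j$. ∎

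**Proof of Theorem 2(i).** We may assume $\tilde\theta\in\Theta$, so that the loss is bounded. Give $\theta$ the squared-cosine prior on $\mathcal I$, whose Fisher information is $\pi^2/\delta^2$. The left side of (3.2) is at least the Bayes risk under this prior and $\pi_j$. By Lemma 4(b) and dominated convergence, it is therefore at least the Bayes risk for observing $Q$ alone.

By Lemmas 1 and 2, $Q$ has a smooth positive density with Fisher information $I_{d_*}(\theta)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the average Fisher information plus the information of the prior. This gives (3.2). ∎

**Proof of Theorem 2(ii).** Give the eigenvector matrix of $\Sigma_M$ the Haar prior on $O(M)$. By Lemma 4(a), it suffices to consider estimators based on $L^T\mathbf e$. The law of this matrix is invariant under right rotations, so it is a randomization of its Gram matrix

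$$\mathcal G_\theta=V_\theta^{1/2}\mathcal G V_\theta^{1/2},\qquad\mathcal G=\Xi_1\Lambda_1\Xi_1^T+\mathcal G_2,\qquad\mathcal G_2=\Xi_2\Lambda_2\Xi_2^T.$$

Here $\Lambda_1=\operatorname{diag}(\mu_1,\ldots,\mu_{2N})$, the diagonal matrix $\Lambda_2$ holds the remaining eigenvalues, and $\Xi_1,\Xi_2$ are independent and standard Gaussian.

We show that a change in $\theta$ can be imitated by moving $\Xi_1$ alone. Put $D=V_\theta^{-1/2}\partial_\theta V_\theta^{1/2}$, so that $\|D\|\le C$ and $\partial_\theta\mathcal G_\theta=V_\theta^{1/2}(D\mathcal G+\mathcal GD^T)V_\theta^{1/2}$. Define

$$v(\Xi_1)=D\Xi_1+D\mathcal G_2(\Xi_1\Xi_1^T)^{-1}\Xi_1\Lambda_1^{-1}.$$

Then $v\Lambda_1\Xi_1^T=D\mathcal G$. Hence $\partial_\theta\mathcal G_\theta$ equals the derivative of $\mathcal G_\theta$ with respect to $\Xi_1$ in the direction $v$.

Let $s=s_{\min}(\Xi_1)$ and $q=\|\mathcal G_2\|/\mu_{2N}$. These are independent, and (F4) gives $Es^{-4}\le CN^{-2}$ and $Eq^2\le CN^2$. The derivative of $\Xi_1\mapsto(\Xi_1\Xi_1^T)^{-1}\Xi_1$ has norm at most $3s^{-2}$, as an operator on a Euclidean space of dimension $2N^2$. Writing $\partial v$ for the Jacobian of $v$, we obtain

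$$\|v\|_F^2\le C(\|\Xi_1\|_F^2+Nq^2s^{-2}),\qquad\|\partial v\|_F^2\le CN^2(1+q^2s^{-4}).$$

Both have expectation at most $CN^2$. The field $v$ is smooth outside an algebraic set of codimension greater than one. Almost every coordinate line misses that set, so $v$ is weakly differentiable.

Applying (F5) conditionally on $\Xi_2$ gives $|\partial_\theta E\psi(\mathcal G_\theta)|\le CN$ for all smooth, compactly supported $\psi$ with $|\psi|\le1$. Thus $\mathrm{TV}(\mathcal G_\theta,\mathcal G_u)\le CN|u-\theta|$. Choose $\theta,u\in\Theta_0$ at distance $c/N$, so that this is at most $1/2$. The larger of the two risks is at least $(u-\theta)^2(1-\mathrm{TV})/4\ge cn^{-2}$. ∎

**Proof of Corollary 1.** Theorem 1 with $d=d_*$ gives the upper bound. For the lower bound, use (3.2) with $\mathcal I\subset\Theta_0$ and $\delta=(nd_*)^{-1/4}$. Since $|J'(\theta)|\le Cn$ and $J(\theta)\ge cn$, the information varies over $\mathcal I$ by a factor $1+O(\delta)$. Also $\delta^{-2}=o(I_{d_*})$. ∎

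### A.5 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Put $D_u=L^T\{2KR(u)-I\}^{1/2}$. Because $2KR(u)-I\succeq I$, the map $u\mapsto D_u$ is bounded and Lipschitz in operator norm. The matrix $Y^*=Y+\sigma D_\theta G$ has covariance

$$V_\theta\otimes\Gamma+\sigma^2I+\sigma^2(2KV_\theta-I)\otimes I=V_\theta\otimes(\Gamma+2K\sigma^2I).$$

This is separable, so $\hat\theta^*=\hat\theta(Y^*)$ has the stated distribution. Write $Y^*=V_\theta^{1/2}\Xi^*U$, where $U^TU=\Gamma+2K\sigma^2I$ is the Cholesky factorization. Let $\ell^*=\ell(\cdot;Y^*)$, and define $\Omega$ from $\ell^*$.

For a small constant $c_1$ and a large constant $C_1$, let $\mathcal E$ be the event

$$s_{\min}(\Xi^*)\ge\epsilon\sqrt N/4,\qquad\|G\|\le C_1\sqrt N,\qquad\Omega\le c_1Nd,\qquad\varrho\zeta\le c_1.$$

We have $\sqrt N-\sqrt d\ge\epsilon\sqrt N/2$ and $\epsilon^2N\ge N^{1/3}$. Hence (F3), Lemma 3 and Markov's inequality give

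$$P(\mathcal E^c)\le Cn^{-4}+C\varrho^2E\zeta^2.\tag{A.10}$$

The following three steps are deterministic on $\mathcal E$.

*Step 1: quadratic growth.* We claim that

$$\ell^*(\hat\theta^*)-\ell^*(u)\ge cNd(u-\hat\theta^*)^2\quad\text{for all }u\in\Theta.\tag{A.11}$$

Choose a small constant $r_0$, and then $c_1$ small relative to it. By (A.7) and (A.8), the interval $|u-\theta|\le r_0$ contains $\hat\theta^*$, and $(\ell^*)''\le-cNd$ there. This gives (A.11) on that interval. Outside it, (A.7) gives $\ell^*(\hat\theta^*)-\ell^*(u)\ge\ell^*(\theta)-\ell^*(u)\ge cNdr_0^2$. This suffices because $\Theta$ is bounded.

*Step 2: perturbation of the score.* For $t\in\Theta$, write $Y(t)=Y+\hat\sigma D_tG=V_\theta^{1/2}\Xi(t)U$. Since $\sigma\|U^{-1}\|\le\epsilon\varrho$,

$$\|\Xi(t)-\Xi^*\|\le C\epsilon\sqrt N\,\varrho(\zeta+|t-\theta|).$$

For small $c_0$ and $c_1$, this is at most $\epsilon\sqrt N/8$. Thus $s_{\min}\ge\epsilon\sqrt N/8$ along the segment from $\Xi^*$ to $\Xi(t)$.

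Differentiating $\Xi=OT$ along this segment gives $\dot\Xi T^{-1}=\dot O+O\dot TT^{-1}$. The matrix $O^T\dot O$ is skew-symmetric and agrees with $O^T\dot\Xi T^{-1}$ below the diagonal. Also $(I-OO^T)\dot O=(I-OO^T)\dot\Xi T^{-1}$. Therefore

$$\|\dot O\|_F\le\sqrt2\,\|\dot\Xi T^{-1}\|_F\le\sqrt{2d}\,\|\dot\Xi\|/s_{\min}.$$

The frame thus travels a distance of at most $C\sqrt d\,\varrho(\zeta+|t-\theta|)$. By (A.1) and the gradient bound in Lemma 3,

$$\sup_u|\ell'(u;Y(t))-(\ell^*)'(u)|\le CNd\,\varrho(\zeta+|t-\theta|).\tag{A.12}$$

*Step 3: contraction.* Let $t^+=\hat\theta\{Y(t)\}$. Since $\ell(t^+;Y(t))\ge\ell(\hat\theta^*;Y(t))$, (A.11) and (A.12) imply

$$|t^+-\hat\theta^*|\le C\varrho\big(\zeta+|\hat\theta^*-\theta|+|t-\hat\theta^*|\big).$$

This holds simultaneously for all $t\in\Theta$. Take $c_0$ so small that $C\varrho\le1/2$. Iterating gives

$$|\check\theta-\hat\theta^*|\le Cn^{-2}+2C\varrho(\zeta+|\hat\theta^*-\theta|)\quad\text{on }\mathcal E.$$

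By (A.8), $E(\hat\theta^*-\theta)^2\le C/(nd)$. Combining this with (A.10) and the boundedness of $\Theta$ proves (3.3). ∎

**Proof of Corollary 2.** The increment bound assumed in (i) also holds in (ii), because $\sum_kk^{2-\gamma}<\infty$. Expand $\hat\sigma^2$ into a noise term, a signal term and a cross term. The noise term has mean $\sigma^2$ and variance $O\{(nM)^{-1}\}$. The signal term has $L^2$ norm $O(M^{-2})$. The cross term is centered, with variance $O\{(nM^3)^{-1}\}$. Since $\zeta\le|\hat\sigma^2/\sigma^2-1|$, for $M\ge n^{1/3}$ we get

$$E\zeta^2\le C\{(nM)^{-1}+M^{-4}\}\le C(nd)^{-1}.$$

For (i), take $d=\lfloor N-N^{2/3}\rfloor$. For fixed $n$, as $M\to\infty$, the matrix $\Gamma/M$ converges to the matrix of the covariance operator on $\phi_0,\ldots,\phi_{d-1}$. This limit is positive definite. Hence $\varrho\to0$ if $M$ grows fast enough. Since $m_{N,d}\sim N/3$, Theorems 1 and 3 give (3.4).

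For (ii), the lower bound on $\Sigma_{e,G}$ gives $\lambda_{\min}(\Gamma)\ge cMd^{-\gamma}$, so $\varrho^2\le Cd^\gamma/(M\epsilon^2)$. If $M/n^\gamma\to\infty$, take $d=\lfloor(1-\epsilon_n)N\rfloor$ with $\epsilon_n=\max\{N^{-1/3},(n^\gamma/M)^{1/4}\}$. Then $\varrho\to0$ and $d/N\to1$, which gives (3.4). If $n^{1/3}\le M\le n^\gamma$, take $d=\lceil c_2M^{1/\gamma}\rceil$ with $c_2$ small. Then $\epsilon\ge1/2$ and $\varrho\le c_0$, and Theorems 1 and 3 give the upper bound.

For the matching lower bound, reveal $\beta$ and all the $b_i$, and rotate the columns so as to diagonalize $\Sigma_M$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. The columns become independent $N\{0,\mu_kR(\theta)+\sigma^2I\}$ vectors, with total Fisher information at most $Cn\sum_k\min(1,\mu_k)$. The upper bound on $\Sigma_{e,G}$ gives

$$\sum_{k>d}\mu_k\le\operatorname{tr}\{(I-FF^T)\Sigma_M\}\le CMd^{1-\gamma}.$$

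The information is therefore at most $Cn(d+Md^{1-\gamma})\le CnM^{1/\gamma}$. The van Trees inequality completes the proof. ∎

### A.6 Proofs of Proposition 1 and Theorem 4

**Proof of Proposition 1.** Fix $\theta$ and $\theta+\delta$ in $\Theta$, let $a=1/(2K^2)$, and put

$$R_i^\pm=R_i(\theta)\pm a\{R_i(\theta+\delta)-R_i(\theta)\}/\delta.$$

By (C.3), these are positive definite matrices, and they have unit diagonal. Give each subject an independent random sign. Given the sign, let its deviations be Gaussian with covariance $R_i^\pm\otimes\Sigma_{e,G}$. Each single curve is then Gaussian with covariance $\Sigma_{e,G}$.

If the positive sign has probability $1/2$, then (2.2) holds with parameter $\theta$. If it has probability $1/2+\delta/(2a)$, then (2.2) holds with parameter $\theta+\delta$. In both cases the data are the same randomization of the $n$ signs. For $\delta=cn^{-1/2}$ with $c$ small, the two laws of the signs are within $1/2$ in total variation. One of the two risks is then at least $\delta^2/8$. ∎

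**Proof of Theorem 4.** Under $H_0$, the covariance of $Y$ is $I\otimes(\Gamma+\sigma^2I)$, which is separable for every $\sigma$. Part (i) follows from (A.1) and Lemma 2(c).

In the experiment that observes only the frame $Q$, Lemma 1 and (A.7) give, under $\theta_0$,

$$\log\frac{dP_{\theta_n}}{dP_{\theta_0}}(Q)=hS_n-\frac{h^2}2+o_p(1),\qquad S_n\Rightarrow N(0,1).$$

By Le Cam's third lemma, $S_n\Rightarrow N(h,1)$ under $\theta_n$. Since $S_n$ is a function of $Q$, whose law is free of $\eta$ when $\sigma=0$, this proves (ii).

For (iii), fix $n$ and apply Lemma 4(b) at $\theta_0$ and $\theta_n$, with $j$ large. Composing $\varphi_n$ with $\mathcal K_j$ gives a test based on $Q$. Its size is at most $\alpha+1/n$, and its power is at least $\inf_\eta E_{\theta_n,\eta}\varphi_n-1/n$. By the Neyman–Pearson lemma and the preceding expansion, the limiting power of any such test is at most $\Phi(h-z_\alpha)$. ∎
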